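# The largest eigenvalue of the Gramian controls the stability of discrete least squares with noisy evaluations at random points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete least squares is stable when the smallest eigenvalue of the Gramian matrix $G$ stays away from zero. We ask whether, for independent random points, this follows from a bound on the largest eigenvalue alone. We show that it does, for every approximation space and sampling measure, and we determine how many points are needed. Let $h(x)=x\ln x-x+1$ and $0<a<1<b$. An upper bound $b$ with $m$ points yields the lower bound $a$ with $Tm$ points whenever $T>h(b)/h(a)$, and this threshold is optimal. Up to an exponentially small term, the failure probability is multiplied by $C(1+K/m)$, where $K$ is the supremum of the inverse Christoffel function. No other dependence on the space occurs. When the number of points is unchanged, an upper bound $b$ forces stability if and only if $b<e$. In expectation, we prove that $\mathbb E\|G-I\|\le C(\mathbb E\|G\|-1)$ on every space of dimension at least two, with an absolute constant. We deduce convergence estimates with noisy evaluations under a one-sided sampling condition. A multivariate Chebyshev example shows that the smallest eigenvalue does not control the largest.

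**Keywords:** discrete least squares, noisy evaluations, random Gramian matrices, large deviations, Marcinkiewicz–Zygmund inequalities.

**MSC:** 41A10, 41A63, 60B20, 60E15, 62G08.

## 1 Introduction

The error of a least-squares fit on an $n$-dimensional space, from $m$ noisy evaluations at random points, is governed by the Gramian matrix $G$ of an orthonormal basis. Migliorati, Nobile and Tempone [12], building on [4, 3], split the noise into an offset and fluctuations and bound both contributions on the event $\|G-I\|\le\delta$. In [12, (23)–(27)] this event is listed as equivalent to several others, among them

$$1-\delta\le\|G\|\le1+\delta\qquad\text{and}\qquad(1+\delta)^{-1}\le\|G^{-1}\|\le(1-\delta)^{-1}.\tag{1}$$

For a fixed set of points the equivalence fails, because each event in (1) sees only one end of the spectrum. This is harmless in [12], where only the valid implications are used. It does raise a question: *are these events equivalent in probability?* In particular, if random points are unlikely to overestimate the norm of any function in the space, must they be unlikely to underestimate it?

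The estimates known to us bound each end of the spectrum by parameters of the space. The matrix Chernoff inequality [17] and Rudelson's inequality [15] apply to all spaces, at the price of a factor $\ln n$ in the number of points. For univariate polynomials, the resulting conditions are optimal up to a logarithm [20]. The logarithm can be removed under uniform moment or small-ball assumptions [16, 9, 13], and the quantiles of the smallest eigenvalue are studied under a fourth moment assumption in [5]. Tropp [18, 19] compares extreme eigenvalues with those of a Gaussian matrix, with error terms involving $\ln n$. These works support the common view that the lower end is the easier one. We have not found a result that bounds one end by the other.

We prove such a result, with the optimal threshold and without moment assumptions (Theorem 1). It shows that the first event in (1) does imply $\|G-I\|\le\delta$ in probability, with the same $\delta$ and the same $m$. It also shows that an upper bound with any constant improves to an arbitrarily accurate two-sided bound when $m$ is multiplied by an explicit constant. Theorem 2 is the counterpart in expectation. The second event in (1) is strictly weaker (Proposition 2).

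The proofs have two ingredients. The first is a bound on the expected contribution of all eigenvalues above a level, in terms of the event that the largest one exceeds a slightly lower level (Lemma 1). This step removes the dimension. The second is a comparison of traces of truncated powers, based on Heinävaara's tracial joint spectral measures [6]. The idea of comparing sums of positive matrices through such an integral representation is due to Tropp [18], who uses Stahl's theorem for the trace exponential. Truncated powers as test functions come from scalar tail inequalities [1, 14].

Section 2 fixes the setting. Section 3 contains the stability estimates and their consequences for noisy evaluations. Section 4 treats optimality and the converse implication. The lemmas used in Section 3 are proved in Section 5, and Section 6 concludes.

## 2 Discrete least squares and the Gramian matrix

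Let $\mu$ be a probability measure with a density on $\Gamma\subseteq\mathbb R^d$. Let $V_n\subset L^2_\mu$ be an $n$-dimensional space of bounded functions, with orthonormal basis $\psi=(\psi_1,\dots,\psi_n)^\top$. Set

$$k(y):=|\psi(y)|^2,\qquad K=K(V_n):=\sup_{y\in\Gamma}k(y).$$

The symbol $\|\cdot\|$ denotes the $L^2_\mu$ norm of a function and the spectral norm of a matrix.

We observe $u(y_j)+\eta_j$, where $u\in L^2_\mu$, the pairs $(y_j,\eta_j)$ are i.i.d., and $y_j$ has law $\mu$. The least-squares approximation $w$ minimizes $\sum_{j\le m}|u(y_j)+\eta_j-v(y_j)|^2$ over $v\in V_n$. As in [12], the offset is $\overline\eta(y):=\mathbb E(\eta|y)$ and the fluctuation is $\widetilde\eta:=\eta-\overline\eta(y)$. We write $\overline\eta_{\max},\widetilde\eta_{\max}$ for their uniform bounds, and $\sigma^2:=\sup_y\mathbb E(\widetilde\eta^2|y)$. The best approximation errors in $L^2_\mu$ and $L^\infty$ are $e_n(u)$ and $e_n^\infty(u)$.

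### 2.1 The two ends of the spectrum

The Gramian is

$$G_m:=\frac1m\sum_{j=1}^m\psi(y_j)\psi(y_j)^\top .$$

It represents the quadratic form $\|v\|_m^2:=m^{-1}\sum_{j\le m}v(y_j)^2$ on $V_n$, and $\mathbb EG_m=I$. The sample covariance matrix of any bounded isotropic random vector is of this form. Define

$$P_m(x):=\begin{cases}\Pr(\lambda_{\min}(G_m)<x),&0<x<1,\\ \Pr(\lambda_{\max}(G_m)>x),&x>1,\end{cases}\qquad h(x):=x\ln x-x+1 .$$

The function $\zeta(\delta)$ of [12] is $h(1-\delta)$. The analyses in [4, 3, 12] rest on the matrix Chernoff inequality [17, Theorem 5.1.1], which gives

$$P_m(x)\le n\,e^{-mh(x)/K},\qquad \mathbb E\|G_m\|\le e-1+\frac{K\ln n}{m}.\tag{2}$$

### 2.2 A Poisson number of points

Fix $m$ and a measurable set $E\subset\Gamma$ of discarded points. Let $(N_\tau)_{\tau\ge0}$ be a Poisson process of rate $m$, independent of the points, and put

$$X_j:=\frac1m\psi(y_j)\psi(y_j)^\top\mathbb I_{\{y_j\notin E\}},\qquad S_\tau:=\sum_{j\le N_\tau}X_j,\qquad W_\tau:=\sum_{j\le N_\tau}X_j^2 .$$

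Then $\mathbb ES_\tau=\tau\Sigma$, where

$$\Sigma:=I-R,\qquad R:=\int_E\psi\psi^\top d\mu,\qquad r:=\operatorname{tr}R=\int_Ek\,d\mu .$$

For an integer $M$ and $\tau=M/m$, let $\widehat G_M:=\tau^{-1}\sum_{j\le M}X_j$. The matrix $G_M-\widehat G_M$ is positive semidefinite with mean $R$. Since $M$ is a median of $N_\tau$,

$$\Pr(N_\tau\le M)\ge\tfrac12,\qquad\Pr(N_\tau\ge M)\ge\tfrac12.\tag{3}$$

For a symmetric matrix $Z$ and an integer $p\ge1$, set $F_p(Z):=\sum_i(\lambda_i(Z))_+^p$. This function is convex and nondecreasing for the semidefinite order $\preceq$. It is continuously differentiable when $p\ge2$. Constants denoted by $C$ may change from line to line.

## 3 Stability estimates from the largest eigenvalue

### 3.1 Estimates in probability

**Theorem 1.** *Let $b>1$, $0<a<b$ with $a\neq1$, and $T>h(b)/h(a)$. There is a constant $C=C(a,b,T)$ such that, for every $\mu$, every $V_n$ and all integers $m\ge1$ and $M\ge Tm$,*

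$$P_M(a)\le C\Big(1+\frac Km\Big)P_m(b)+Ce^{-m/C}.\tag{4}$$

The ratio $h(b)/h(a)$ is the ratio of the sample sizes that (2) prescribes for the two levels. The theorem says that it also bounds the ratio of the true sample sizes, however far (2) is from being sharp.

*Proof.* Choose $\theta\in(0,1)$, $b'>b/\theta$, and $a'$ strictly between $a$ and $1$, such that

$$\tau_0:=\theta\,h(b')/h(a')\le T .$$

This is possible by continuity. Set

$$a'':=\frac{a+a'}2,\qquad\varepsilon:=\frac{\tau_0}3(a''-a')\ln a'>0,\qquad L:=\theta b'\ln b'+\tau_0a'|\ln a'| .$$

These numbers depend only on $a,b,T$.

Take $E=\{k>bm\}$, so that $\|X_j\|\le b$, and write $\alpha:=P_m(b)$. Since $S_\theta\preceq G_m$ when $N_\theta\le m$,

$$\beta:=\Pr(\|S_\theta\|>b)\le\alpha+e^{-m\theta h(1/\theta)}.\tag{5}$$

We may assume $\alpha,\beta\le1/2$, since otherwise (4) is trivial for large $C$. A single point in $E$ forces $\|G_m\|>b$. Hence $1-\alpha\le e^{-m\mu(E)}$, and

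$$r\le K\mu(E)\le2K\alpha/m.\tag{6}$$

By (6), the estimate (4) is also trivial if $Lr>\varepsilon$. So we assume $Lr\le\varepsilon$.

Apply Lemma 4(ii) in Section 5 with $a',b',\varepsilon,\theta$ and $H=-\theta b'(\ln b')R$. It provides an integer $p=p(a,b,T)$. The matrix on the right of (13) is then $(S_\theta-\theta b'I)\ln b'$. The matrix on the left is bounded below by $(S_{\tau_0}-\tau_0a'I)\ln a'-2\varepsilon I$. Therefore the convex function

$$\Phi(Z):=F_p\big(\tau_0(Z-a'I)\ln a'-2\varepsilon I\big)$$

satisfies

$$\mathbb E\,\Phi(S_{\tau_0}/\tau_0)\le(\ln b')^p\,\mathbb EF_p(S_\theta-\theta b'I)\le C\beta .$$

The last step is Lemma 2(i) with $s=\theta b'-b>0$. For $\tau=M/m\ge\tau_0$, exchangeability of the increments gives $\mathbb E(S_{\tau_0}/\tau_0\,|\,S_\tau)=S_\tau/\tau$. By Jensen's inequality, $\mathbb E\,\Phi(S_\tau/\tau)\le C\beta$.

Call a symmetric matrix $Z$ *bad* if $\lambda_{\min}(Z)<a''$ in the case $a<1$, or if $\lambda_{\max}(Z)>a''$ in the case $a>1$. By the choice of $\varepsilon$, a bad matrix has $\Phi(Z)\ge\varepsilon^p$. Thus $S_\tau/\tau$ is bad with probability at most $C\beta$.

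If $\widehat G_M$ is bad, then $S_\tau/\tau$ is bad as soon as $N_\tau\le M$ in the first case, or $N_\tau\ge M$ in the second. By independence and (3), $\widehat G_M$ is bad with probability at most $C\beta$.

If $a<1$, then $G_M\succeq\widehat G_M$ gives $P_M(a)\le C\beta$. If $a>1$, Markov's inequality for $\operatorname{tr}(G_M-\widehat G_M)$ gives $P_M(a)\le C\beta+r/(a-a'')$. We conclude by (5) and (6). □

Taking $M=m$ answers the question of the introduction.

**Corollary 1.** *(i) For each $\delta\in(0,1)$ there is $C=C(\delta)$ such that, for all $\mu$, $V_n$ and $m$,*

$$\Pr(\|G_m-I\|>\delta)\le C\Big(1+\frac Km\Big)\Pr(\|G_m\|>1+\delta)+Ce^{-m/C}.$$

*(ii) If $1<b<e$, let $a_b\in(0,1)$ solve $h(a_b)=h(b)$. Then (4) holds with $M=m$ for every $a\in(0,a_b)$.*

*Proof.* We have $h(1-\delta)>h(1+\delta)$. Moreover, $h$ decreases from $1$ to $0$ on $(0,1)$ and increases from $0$ to $1$ on $(1,e)$. So $T=1$ is admissible in both cases. □

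For example, $h(1/4)>h(2)$, so the bound $\lambda_{\max}\le2$ yields $\lambda_{\min}\ge1/4$.

**Remark 1.** Neither the factor $K/m$ nor the exponential term can be dropped from (4). Let $V_1$ be spanned by the indicator of a set of measure $1/K$, and let $a<1$. Then $P_M(a)\ge(1-1/K)^M$. On the other hand, $P_m(b)\le m/K$ for every $K$, and $P_m(b)=0$ when $K=b$.

**Remark 2.** The theorem fails for positive semidefinite summands of arbitrary rank. Let $y$ be uniform on $\{1,\dots,l\}$, with $l>m$. Consider the diagonal matrix with entries $\mathbb I_{\{y\notin A\}}/(1-m/l)$, indexed by the $m$-element subsets $A$. Its mean is $I$, and its norm tends to $1$ as $l\to\infty$. Yet an average of $m$ copies is always singular.

### 3.2 Estimates in expectation

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\mu$, every $V_n$ with $n\ge2$ and every $m\ge1$,*

$$\mathbb E\|G_m-I\|\le C\,U,\qquad U:=\mathbb E\|G_m\|-1.\tag{7}$$

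*Moreover, for every $M\ge m$,*

$$\mathbb E\|G_M-I\|\le C\sqrt{\frac{mU^2+KU}{M}}.\tag{8}$$

*Proof.* Let $E$ be a set of measure $1/(2m)$ on which $k$ takes its largest values. Then $k\le2mr$ outside $E$. Lemma 5 gives $r\le19U$, and hence $\|X_j\|\le38U$.

Let $Y_l:=\sum_{j\le l}(\psi(y_j)\psi(y_j)^\top-I)$ and $g_l:=\mathbb E(\lambda_{\max}(Y_l))_+$. The sequence $g_l$ is subadditive, and it is nondecreasing by Jensen's inequality. So $g_l\le(1+l/m)g_m$. Lemma 5 gives $g_m\le4mU$ and $m^{-1/2}\le3U$. Since $S_1-I\preceq Y_{N_1}/m+(N_1/m-1)I$, we obtain

$$\mathbb E(\|S_1\|-1)_+\le8U+m^{-1/2}\le11U .$$

Set $D:=\mathbb E\|S_1-\Sigma\|+U$. For $\beta\in(0,1/2]$, let

$$b:=1+11U/\beta,\qquad s:=\beta^{1/8}D,\qquad t:=b-1+s+r .$$

Then $\Pr(\|S_1\|>b)\le\beta$ and $S_1-\Sigma-tI\preceq S_1-(b+s)I$. Lemma 1, the Cauchy–Schwarz inequality and Lemma 2(ii) give

$$\mathbb EF_3(S_1-\Sigma-tI)\le\frac{12}s\,\beta^{1/2}\big(\mathbb E\|W_1\|^4\big)^{1/2}\le\frac{C\beta^{1/2}D^4}{s}=Cs^3 .$$

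By Lemma 4(i), the same bound holds with $S_1-\Sigma$ replaced by $\pm\tau^{-1/2}(S_\tau-\tau\Sigma)$, for any $\tau\ge1$. Consequently

$$\tau^{-1/2}\,\mathbb E\|S_\tau-\tau\Sigma\|\le t+Cs\le C\big(U/\beta+\beta^{1/8}D\big).$$

Fix $\beta$ so that $C\beta^{1/8}\le1/2$. The case $\tau=1$ then gives $D\le CU$. Hence $\mathbb E\|S_\tau-\tau\Sigma\|\le CU\sqrt\tau$ for all $\tau\ge1$.

Now take $\tau=M/m$. The quantity $\mathbb E\|\sum_{j\le l}(X_j-\Sigma/m)\|$ is nondecreasing in $l$, so (3) gives

$$\mathbb E\|\widehat G_M-\Sigma\|\le\frac2\tau\,\mathbb E\Big\|S_\tau-\frac{N_\tau}m\Sigma\Big\|\le\frac{CU}{\sqrt\tau}+\frac2{\sqrt M}\le CU\sqrt{\frac mM}.$$

Finally, $\mathbb E\|G_M-\widehat G_M-R\|$ is at most $2r$, by taking traces. It is also at most $(Kr/M)^{1/2}$, by computing the second moment of the Frobenius norm. The first bound yields (7) and the second yields (8). □

### 3.3 Convergence estimates with noisy evaluations

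Let $n\ge2$, and define the one-sided quantity

$$K_*(V_n):=\min\{m\in\mathbb N:\ m\ge K(V_n),\ \mathbb E\|G_m\|\le2\}.$$

By (2), $K\le K_*\le\lceil4K\ln n\rceil$. In the next theorem $K_*$ replaces the term $K\ln m$ of [12]. The sampling condition is the new point, and the passage from stability to error bounds is standard.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\alpha,\delta\in(0,1)$ and*

$$m\ge C\delta^{-2}\big(K_*(V_n)+K(V_n)\ln(2/\alpha)\big).\tag{9}$$

*Then $\Pr(\|G_m-I\|\le\delta)\ge1-\alpha/2$. Each of the following estimates holds with probability at least $1-\alpha$:*

$$\|u-w\|^2\le e_n(u)^2+2\|\overline\eta\|^2+\frac{4\big(n\sigma^2+K(e_n(u)+\|\overline\eta\|)^2\big)}{\alpha(1-\delta)^2m},\tag{10}$$

$$\|u-w\|\le e_n^\infty(u)+\frac1{\sqrt{1-\delta}}\Big(e_n^\infty(u)+\overline\eta_{\max}+\widetilde\eta_{\max}\frac{\sqrt n+\sqrt{2\ln(2/\alpha)}}{\sqrt m}\Big).\tag{11}$$

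*Proof.* Applying (8) with initial sample size $K_*$ gives $\mathbb E\|G_m-I\|\le C\sqrt{K_*/m}$. For $v\in V_n$ with $\|v\|=1$, the function $v^2-1$ has modulus and variance at most $K$. By Bousquet's inequality [2], with probability at least $1-e^{-t}$,

$$\|G_m-I\|\le2\,\mathbb E\|G_m-I\|+\sqrt{2Kt/m}+2Kt/m .$$

The choice $t=\ln(2/\alpha)$ proves the first claim.

For (10), let $\Pi_n$ be the orthogonal projection onto $V_n$, and set $f:=u+\overline\eta$ and $g:=f-\Pi_nf$. Then

$$\|u-w\|^2\le e_n(u)^2+2\|\overline\eta\|^2+2\|w-\Pi_nf\|^2 .$$

The coefficient vector of $w-\Pi_nf$ is $G_m^{-1}q$, where $q:=m^{-1}\sum_j\psi(y_j)(g(y_j)+\widetilde\eta_j)$. The summands are independent and centered, so $\mathbb E|q|^2\le(K\|g\|^2+n\sigma^2)/m$. Use $\|g\|\le e_n(u)+\|\overline\eta\|$ and Markov's inequality at level $\alpha/2$.

For (11), let $v$ be a best uniform approximation of $u$. Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the evaluations of $V_n$. Then

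$$\|w-v\|_m\le e_n^\infty(u)+\overline\eta_{\max}+m^{-1/2}|P\widetilde{\boldsymbol\eta}|,\qquad\widetilde{\boldsymbol\eta}:=(\widetilde\eta_j)_{j\le m}.$$

Conditionally on the points, the inequality of [7] gives $|P\widetilde{\boldsymbol\eta}|\le\widetilde\eta_{\max}(\sqrt n+\sqrt{2t})$ with probability at least $1-e^{-t}$. Conclude with $\|w-v\|\le(1-\delta)^{-1/2}\|w-v\|_m$. □

Upper bounds pass through the triangle inequality, whereas lower bounds do not. Theorem 2 therefore gives a domination principle for two-sided stability.

**Corollary 2.** *Let $V^{(1)},\dots,V^{(l)}$ be further approximation spaces. Suppose that for each $v\in V_n$ there are $v_i\in V^{(i)}$ with $|v|\le\sum_i|v_i|$ pointwise and $\sum_i\|v_i\|^2\le\kappa\|v\|^2$. Then*

$$K_*(V_n)\le C(\kappa l)^2\max_iK_*(V^{(i)}).$$

*Proof.* Let $m$ be the maximum on the right. The Cauchy–Schwarz inequality gives $\kappa l\ge1$, $K(V_n)\le\kappa lm$ and $\|G_m\|\le\kappa\sum_i\|G_m^{(i)}\|$. Expected norms of Gramians are nonincreasing in the sample size, by Jensen's inequality. Hence $U\le2\kappa l$, and (8) gives $\mathbb E\|G_M\|\le2$ for $M\ge C(\kappa l)^2m$. □

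## 4 The cases of piecewise constant and polynomial approximation

Piecewise constants show that the thresholds in Section 3.1 are optimal.

**Proposition 1.** *Let $V_n$ consist of the functions that are constant on each of $n$ cells of measure $1/n$, so that $K=n$. Let $n\to\infty$.*

*(i) If $a,b$ are as in Theorem 1 and $0<T<h(b)/h(a)$, there is a sequence $m=m(n)$ such that $K/m\to0$, $P_m(b)\to0$ and $P_{\lceil Tm\rceil}(a)\to1$.*

*(ii) There is a sequence $m=m(n)$ such that $K/m\to0$, $P_m(e)\to0$ and $G_m$ is singular with probability tending to one.*

*Proof.* Here $G_m$ is diagonal with entries $nB_i/m$, where $B_i$ is the number of points in the $i$-th cell. Suppose that $m\sim\gamma n\ln n$. By the scalar Chernoff bound and Stirling's formula, a given entry lies beyond the level $x\ne1$ with probability $n^{-\gamma h(x)+o(1)}$. If $\gamma h(x)>1$, the union bound gives $P_m(x)\to0$. If $\gamma h(x)<1$, negative association of the $B_i$ [8] gives

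$$1-P_m(x)\le\big(1-n^{-\gamma h(x)+o(1)}\big)^n\to0 .$$

For (i), choose $1/h(b)<\gamma<1/(Th(a))$.

For (ii), take $m=\lfloor n(\ln n-\frac14\ln\ln n)\rfloor$ and $\lambda=m/n$. Stirling's formula gives

$$\Pr(B_1>e\lambda)\le\sum_{i>e\lambda}\frac{\lambda^i}{i!}\Big(1-\frac1n\Big)^{m-i}\le\frac{Ce^{-\lambda}}{\sqrt\lambda}.$$

Thus $P_m(e)\le C(\ln n)^{-1/4}$. On the other hand $n\Pr(B_1=0)\sim(\ln n)^{1/4}$. By negative association, some cell is empty with probability tending to one. □

The converse implication fails in the polynomial setting of [3, 12]. Let $\mu$ be the product Chebyshev measure on $[-1,1]^d$. Let $V_n=\mathbb P_\Lambda$ be the polynomial space with the downward closed index set $\Lambda=\{0,1\}^d$. Then $n=2^d$ and $K=3^d$.

**Proposition 2.** *Let $m=\lceil2.6^d\rceil$ and $d\to\infty$. For every $a\in(0,1)$ we have $(1+K/m)P_m(a)\to0$, whereas $\|G_m\|\to\infty$ in probability.*

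Constants belong to $V_n$, so $\lambda_{\min}(G_m)\le1$. Hence the second event in (1) has probability tending to one for each $\delta$, while the first has probability tending to zero.

*Proof.* The basis is obtained by tensorizing $(1,\sqrt2\,t)$. Thus $k(y)=\prod_i(1+2t_i^2)$ for $y=(t_1,\dots,t_d)$, and

$$\int_\Gamma k\,\psi\psi^\top d\mu=\operatorname{diag}(2,5/2)^{\otimes d}.$$

For $E=\{k>2.55^d\}$, it follows that $\|R\|\le(2.5/2.55)^d\to0$. The matrix Chernoff inequality applied to $\widehat G_m\preceq G_m$ gives, for large $d$ and some $c_a>0$,

$$P_m(a)\le2^d\exp\big(-c_a(2.6/2.55)^d\big).$$

This proves the first claim.

Next write $1+2t_i^2=2+\cos\phi_i$, where the $\phi_i$ are independent and uniform on $[0,\pi]$. The set $\{\max_i\phi_i\le2\pi/5\}$ has measure $0.4^d$, and $m\,0.4^d\to\infty$. So it contains a sample point with probability tending to one. At the first such point, the $\phi_i$ are independent and uniform on $[0,2\pi/5]$, where the mean of the cosine exceeds $3/4$. By concavity, $\ln(2+c)\ge\ln2+c\ln(3/2)$ for $c\in[0,1]$. Since $2(3/2)^{3/4}>2.7$, the law of large numbers gives $k\ge2.7^d$ at that point with probability tending to one. In that case $\|G_m\|\ge2.7^d/m\to\infty$. □

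## 5 Intermediate results

We use the notation of Section 2.2. The matrices $S_\tau$ and $W_\tau$ have moments of all orders, because the $X_j$ are bounded.

### 5.1 From the largest eigenvalue to the trace

**Lemma 1.** *Let $S=S_\tau$ and $W=W_\tau$, and let $b>0$ satisfy $\Pr(\|S\|>b)\le1/2$. For every $s>0$ and every integer $p\ge3$,*

$$\mathbb EF_p(S-(b+s)I)\le\frac{12}s\binom p3\,\mathbb E\Big[\|W\|^2(\|S\|-b)^{p-3}\,\mathbb I_{\{\|S\|>b\}}\Big].$$

*Proof.* For $t\ge b$, let $f_t:=F_1(S-tI)$. Let $P_t$ be the spectral projection of $S$ for the interval $(t,\infty)$, and let $\nu_t$ be its rank. Recall that $F_1(Z)$ is the maximum of $\operatorname{tr}(PZ)$ over orthogonal projections $P$. Hence, for $j\le N_\tau$,

$$0\le f_t-F_1(S-X_j-tI)\le\operatorname{tr}(P_tX_j).$$

Since $X_j$ has rank at most one, $(\operatorname{tr}P_tX_j)^2\le\operatorname{tr}(P_tX_j^2)$.

By the Poincaré inequality and the Mecke formula [10], the variance of a function of a Poisson point process is at most the expected sum of the squared changes caused by deleting one point. Therefore

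$$\operatorname{Var}f_t\le\mathbb E\operatorname{tr}(P_tW)\le\mathbb E(\|W\|\nu_t).$$

Moreover $f_t=0$ unless $\|S\|>b$. The Cauchy–Schwarz inequality thus gives $(\mathbb Ef_t)^2\le\frac12\mathbb Ef_t^2$, that is, $\mathbb Ef_t^2\le2\operatorname{Var}f_t$.

Put $\Psi(t):=\mathbb E(\|W\|f_t)$ and $Q:=\mathbb E(\|W\|^2\mathbb I_{\{\|S\|>b\}})$. Since $f_t=\int_t^\infty\nu_x\,dx$, the function $\Psi$ is absolutely continuous, with $\Psi'(t)=-\mathbb E(\|W\|\nu_t)$ almost everywhere. We obtain

$$\mathbb Ef_t^2\le-2\Psi'(t),\qquad\Psi(t)^2\le Q\,\mathbb Ef_t^2\le-2Q\,\Psi'(t).$$

Either $\Psi(b+s)=0$, or $(1/\Psi)'\ge1/(2Q)$ almost everywhere on $[b,b+s]$. In both cases $\Psi(b+s)\le2Q/s$. Using $F_2\le F_1^2$, we conclude that

$$\mathbb EF_3(S-(b+s)I)=3\int_{b+s}^\infty\mathbb EF_2(S-tI)\,dt\le6\,\Psi(b+s)\le\frac{12Q}s .$$

This is the case $p=3$. For $p>3$, apply it with $b$ replaced by $t\ge b$, multiply by $(p-3)\binom p3(t-b)^{p-4}$, and integrate over $t$. □

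**Lemma 2.** *Suppose that $\|X_1\|\le\ell$ almost surely.*

*(i) If $\ell\le b$ and $\beta:=\Pr(\|S_\tau\|>b)\le1/2$, then $\mathbb EF_p(S_\tau-(b+s)I)\le C_p\,b^{p+1}\beta/s$ for all $s>0$ and $p\ge3$.*

*(ii) With an absolute constant, $(\mathbb E\|W_1\|^4)^{1/8}\le C(\mathbb E\|S_1-\Sigma\|+\ell)$.*

*Proof.* (i) At the first time when the norm of the process exceeds $b$, this norm is at most $2b$. The process is nondecreasing, so the strong Markov property gives

$$\Pr(\|S_\tau\|>2jb)\le\beta\Pr(\|S_\tau\|>2(j-1)b)\le\beta^j,\qquad j\ge1 .$$

Hence $\mathbb E(\|S_\tau\|^{p-1}\mathbb I_{\{\|S_\tau\|>b\}})\le C_pb^{p-1}\beta$. Now use $W_\tau\preceq bS_\tau$ in Lemma 1.

(ii) Let $Y:=\sum_{j\le N_1}\epsilon_jX_j$, with independent random signs $\epsilon_j$. The average of $Y^2$ over the signs is $W_1$, so $\mathbb E\|W_1\|^4\le\mathbb E\|Y\|^8$. The matrix $Y$ is distributed as the difference of two independent copies of $S_{1/2}$. By the triangle and Jensen inequalities, $\mathbb E\|Y\|^8\le2^8\,\mathbb E\|S_1-\Sigma\|^8$.

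For independent centered random matrices $Z_i$, Hoffmann-Jørgensen's inequality [11, Chapter 6] states that

$$\Big(\mathbb E\big\|\textstyle\sum_iZ_i\big\|^8\Big)^{1/8}\le C\Big(\mathbb E\big\|\sum_iZ_i\big\|+\big(\mathbb E\max_i\|Z_i\|^8\big)^{1/8}\Big).$$

Apply it to the increments of $S_\tau-\tau\Sigma$ over a partition of $[0,1]$, and let the mesh tend to zero. By dominated convergence, the last term has a limit at most $\ell$. □

### 5.2 A comparison between the two ends of the spectrum

We use the following case of [6, Theorem 1.4 and Lemma 1.6].

**Theorem 4 (Heinävaara).** *Let $Z$ be symmetric, let $X$ be positive semidefinite, and let $p\ge1$ be an integer. There is a positive measure $\pi$ on $\mathbb R\times[0,\infty)$ such that*

$$F_p(sZ+tX)=\int(sx+tz)_+^p\,d\pi(x,z)\qquad\text{for all }s,t\in\mathbb R .$$

In particular $|x|^p+z^p$ is $\pi$-integrable. For $p\ge2$, the identity may therefore be differentiated in $t$ under the integral.

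**Lemma 3.** *Let $p\ge3$. For $i=0,1$, let $\tau_i>0$ and $c_i,\gamma_i\in\mathbb R$, and define*

$$\mathcal L_i\varphi:=\tau_i\big(\varphi(c_i)-\varphi(0)\big)-\gamma_i\varphi'(0).$$

*Suppose that $\mathcal L_0\varphi\le\mathcal L_1\varphi$ for all functions $\varphi(t)=(x+tz)_+^p$ with $x\in\mathbb R$ and $z\ge0$. Then, for every deterministic symmetric $H$,*

$$\mathbb EF_p(H+c_0S_{\tau_0}-\gamma_0\Sigma)\le\mathbb EF_p(H+c_1S_{\tau_1}-\gamma_1\Sigma).$$

*Proof.* Let $S'$ be an independent copy of $S$, and let $X$ be a copy of $X_1$ independent of both. For $s\in[0,1]$, set

$$Z_s:=H+c_0S_{(1-s)\tau_0}-(1-s)\gamma_0\Sigma+c_1S'_{s\tau_1}-s\gamma_1\Sigma,\qquad\varphi_s(t):=F_p(Z_s+tX).$$

Differentiate the Poisson weights and the deterministic terms, and use $\Sigma=m\,\mathbb EX$. This gives

$$\frac d{ds}\mathbb EF_p(Z_s)=m\,\mathbb E\big(\mathcal L_1\varphi_s-\mathcal L_0\varphi_s\big).$$

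The differentiation is justified because the jumps are bounded and $F_p$ and its gradient grow polynomially. By Theorem 4, each $\varphi_s$ is a positive mixture of the functions in the hypothesis. Hence the derivative is nonnegative. □

**Lemma 4.** *(i) For every $\tau\ge1$ and every symmetric $H$,*

$$\mathbb EF_3\big(H\pm\tau^{-1/2}(S_\tau-\tau\Sigma)\big)\le\mathbb EF_3(H+S_1-\Sigma).\tag{12}$$

*(ii) Let $b>1$, $0<a<b$ with $a\ne1$, $\varrho:=h(b)/h(a)$, and $\varepsilon>0$. There is an integer $p=p(a,b,\varepsilon)\ge3$ such that, for every $\theta>0$ and every symmetric $H$,*

$$\mathbb EF_p\big(H+(S_{\varrho\theta}-\varrho\theta a\Sigma)\ln a-\varepsilon\theta\Sigma\big)\le\mathbb EF_p\big(H+(S_\theta-\theta b\Sigma)\ln b\big).\tag{13}$$

*Proof.* We check the hypothesis of Lemma 3.

(i) Put $c=\pm\tau^{-1/2}$, and take $(\tau_0,c_0,\gamma_0)=(c^{-2},c,c^{-1})$ and $(\tau_1,c_1,\gamma_1)=(1,1,1)$. Since $\varphi''$ is nondecreasing and $c\le1$,

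$$\mathcal L_0\varphi=\int_0^1(1-t)\varphi''(ct)\,dt\le\int_0^1(1-t)\varphi''(t)\,dt=\mathcal L_1\varphi .$$

(ii) Take $c_0=\ln a$, $c_1=\ln b$, and

$$\tau_0=\varrho\theta,\qquad\gamma_0=\theta(\varrho ac_0+\varepsilon),\qquad\tau_1=\theta,\qquad\gamma_1=\theta bc_1 .$$

The factor $\theta$ cancels from the hypothesis.

If $x\le0$, we need $\varrho(x+c_0z)_+^p\le(x+c_1z)_+^p$. The left side vanishes when $c_0<0$. When $0<c_0<c_1$, we have $x+c_0z\le(c_0/c_1)(x+c_1z)$. It then suffices that $\varrho(c_0/c_1)^p\le1$, which holds for large $p$.

If $x>0$, by homogeneity we may take $\varphi(t)=(1+tz/p)_+^p$. We then need $\Delta_p(z)\ge-\varepsilon z$ for all $z\ge0$, where

$$\Delta_p(z):=\Big(1+\frac{c_1z}p\Big)^p-1-bc_1z-\varrho\Big[\Big(1+\frac{c_0z}p\Big)_+^p-1-ac_0z\Big].$$

As $p\to\infty$, this function converges to

$$\Delta(z):=b^z-1-zb\ln b-\varrho\,(a^z-1-za\ln a).$$

We have $\Delta(0)=0$, $\Delta'(1)=0$ and $\Delta(1)=\varrho h(a)-h(b)=0$. The second derivative $c_1^2b^z-\varrho c_0^2a^z$ has exactly one real zero, which is simple. By Rolle's theorem, the only zeros of $\Delta$ are a simple zero at $0$ and a double zero at $1$. Since $\Delta(z)\to+\infty$ as $z\to\infty$, it follows that $\Delta\ge0$ on $[0,\infty)$.

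It remains to pass to finite $p$. Choose $z_0>0$ with $\varrho(a/b)^{z_0}<1/2$. The ratio $(1+c_0z/p)_+/(1+c_1z/p)$ is nonincreasing in $z\ge0$. Hence, for large $p$ and all $z\ge z_0$,

$$\varrho(1+c_0z/p)_+^p\le\tfrac12(1+c_1z/p)^p,$$

and so

$$\Delta_p(z)\ge\frac{c_1^2z^2}8-1-(bc_1+\varrho a|c_0|)z .$$

Thus $\Delta_p\ge0$ on $[z_1,\infty)$, for some $z_1$ independent of $p$. On $[0,z_1]$ we have $\Delta_p'\to\Delta'$ uniformly, and $\Delta_p(0)=0$. For large $p$ this gives $\Delta_p(z)\ge\Delta(z)-\varepsilon z\ge-\varepsilon z$ there. □

### 5.3 Lower bounds for the expected norm

**Lemma 5.** *Let $n\ge2$ and $U:=\mathbb E\|G_m\|-1$. Then $m^{-1/2}\le3U$ and $\mathbb E(\|G_m\|-1)_+\le4U$. If $\mu(E)=1/(2m)$, then $r\le19U$.*

*Proof.* Let $\xi_j:=(\psi_1(y_j)+\mathrm i\psi_2(y_j))^2$, so that $\mathbb E\xi_j=0$ and $\mathbb E|\xi_j|=2$. The largest eigenvalue of the leading $2\times2$ block of $G_m$ is

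$$\bar g+\frac1{2m}\Big|\sum_j\xi_j\Big|,\qquad\bar g:=\frac1{2m}\sum_j|\xi_j| ,$$

and $\mathbb E\bar g=1$. Put $\Xi:=\mathbb E(\sum_j|\xi_j|^2)^{1/2}$, which is at least $2\sqrt m$. Symmetrization and the Khintchine–Kahane inequality give

$$U\ge\frac1{2m}\mathbb E\Big|\sum_j\xi_j\Big|\ge\frac{\Xi}{4\sqrt2\,m}.$$

This proves the first claim. Symmetrization also gives

$$\mathbb E(\bar g-1)_+=\tfrac12\mathbb E|\bar g-1|\le\frac{\Xi}{2m}\le3U .$$

Since $(\|G_m\|-1)_+\le\|G_m\|-\bar g+(\bar g-1)_+$, the second claim follows.

For the third, let $A$ be the event that exactly one of the $m$ points lies in $E$. Then $\Pr(A)=\frac12(1-\frac1{2m})^{m-1}\ge1/4$. On $A$, evaluate the quadratic form of $G_m$ at a unit vector parallel to the value of $\psi$ at that point, or at a fixed unit vector if this value is zero. That point contributes $r/(m\mu(E))=2r$ in conditional mean. Each other point contributes at least $(1-r)/m$. Therefore $\mathbb E(\|G_m\|-1\,|\,A)\ge r-1/m$. By the second claim, $r\le16U+1/m\le19U$. □

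## 6 Conclusions

For independent random points, a bound on the largest eigenvalue of the Gramian controls the whole spectrum, both in probability and in expectation. The optimal threshold for passing from the level $b$ to the level $a$ is the oversampling ratio $h(b)/h(a)$. Without oversampling, stability follows exactly for $b<e$. Convergence estimates with noisy evaluations can therefore be obtained from upper bounds on the discrete norm alone. The smallest eigenvalue gives no such control, even for downward closed polynomial spaces.

We have not optimized the multiplicative constants in (4) and (7). We have also not determined for which pairs $(a,b)$ the endpoint $T=h(b)/h(a)$ is admissible.
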